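\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{assumption}{\sc Assumption}[section]
\newtheorem{remark}{\sc Remark}[section]
\newtheorem{example}{\sc Example}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\S{\mathbb{S}}
\def\K{\mathbb{K}}
\def\R{\mathbb{R}}
\def\bX{\mathbf{X}}
\def\bZ{\mathbf{Z}}
\def\one{\mathbf{1}}
\def\Var{\mathrm{Var}}
\def\mhat{\widehat m}
\def\pihat{\widehat\pi_N}
\def\thetahat{\widehat\theta_{\mathrm{DRSS}}}
\def\Deltahat{\widehat\Delta_N}
\def\ind{\perp\!\!\!\perp}

\title{Double Robust Semi-Supervised Inference with Decaying Overlap:\\ A Short Proof from One Score Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

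\begin{document}
\maketitle

\begin{abstract}
In semi-supervised problems with selection bias, the chance of being labeled depends on the covariates and may vanish as the sample grows. For this setting, Zhang, Chakrabortty and Bradic proved an asymptotic expansion of the cross-fitted double robust mean estimator, valid when at least one nuisance model is correct, and asymptotic normality when both are. We give a short, self-contained proof of their theorem in full, under slightly weaker assumptions. In suitable coordinates, the score is the true regression function plus a centered linear term plus one product. A single moment formula for the linear term controls both the influence function and the remainder, and there is no need to ask which model is correct. The same identity shows that the plug-in confidence interval is valid without the two additional conditions that were imposed for variance estimation.
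\end{abstract}

\section{Introduction}\label{sec:intro}

A semi-supervised (SS) sample records covariates $\bX\in\R^p$ for $N$ individuals, but records the response $Y\in\R$ only for the few whose labeling indicator $R$ equals one. The goal is inference on $\theta_0:=\E(Y)$. When labels are missing at random (MAR), the propensity score (PS) $\pi_N(\bX):=\P(R=1|\bX)$ may vary with $\bX$, so the labeled sample is biased. When labels are also scarce, $\pi_N(\cdot)$ must be allowed to tend to zero with $N$.

Zhang, Chakrabortty and Bradic \cite{ZCB} call this the MAR-SS setting and study a double robust SS (DRSS) estimator in it. Their main result, \cite[Theorem 3.2]{ZCB}, expands the estimator when the outcome model or the PS model is correct. It identifies $Na_N$, where $a_N^{-1}:=\E\{\pi_N^{-1}(\bX)\}$, as the effective sample size. This paper gives a simpler proof of that theorem.

\paragraph*{Subtleties} Three features keep the theorem outside the usual general results on cross-fitting. The inverse weights, true or estimated, need not be bounded. Either nuisance estimator may converge to a wrong limit. Finally, the hypotheses allow the fitted score to have infinite variance; see Example \ref{ex}. A proof at full strength has to accommodate all three.

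\subsection{Related Literature}

The double robust score is due to Robins, Rotnitzky and Zhao \cite{RRZ}. For cross-fitting and the product form of the bias, see \cite{DML,Kennedy}. The closest work to ours is the original proof in \cite[Appendix D]{ZCB}. It treats three cases: both models correct, a correct PS model, and a correct outcome model. Each case has its own decomposition and its own treatment of the influence function (IF). Five remainder terms are bounded in all, one of them within the proof of an earlier theorem for a known PS. The later paper \cite{ZCB2} applies the same technique to treatment effects. We know of no other proof of the full statement.

Short arguments are available for neighboring statements. Chernozhukov, Newey and Singh \cite{CNS} give a finite-sample theorem for correctly specified nuisances and a bounded true weight. Even for a constant PS, their error bound vanishes only if the $L_2$ error of the outcome model is of smaller order than $a_N^{1/2}$, whereas \cite{ZCB} needs only consistency and a product rate. Testa, Xu, Lei and Roeder \cite{Testa} cover general targets under decaying overlap, using the split into an empirical process term and a bias term reviewed in \cite{Kennedy}. They assume $L_2$ convergence of the fitted score, as well as the order of the variance. Neither result applies to Example \ref{ex}.

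Our probabilistic tools are standard. In particular, bounding centered terms by their variance and a product of errors by the Cauchy--Schwarz inequality is the device used in \cite{ZCB}, \cite{CNS} and \cite[Chapter 3]{Wager}. What we add is a form of the score in which this needs to be done only once.

\subsection{Our Contributions}

\paragraph*{One argument for all cases} We describe a pair of working models by the additive error of the outcome model and the multiplicative error of the inverse PS. In these coordinates the centered part of the score is a \emph{linear} map $L$; see \eqref{eq:key}. Evaluated at the limiting errors, $L$ gives the IF. Evaluated at the estimation errors, it gives the centered part of the remainder, which by linearity has the same form whether or not the limits are correct. The proof thus consists of one identity, one moment lemma and the Lindeberg--Feller theorem. It uses no result of \cite{ZCB}.

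\paragraph*{Fewer conditions} The argument dispenses with several hypotheses of the original theorem, and allows the correct model to change from one covariate value to another (Remark \ref{rem:compare}). It also gives consistency of the variance estimator under exactly the conditions used for asymptotic normality (Theorem \ref{thm:var}).

\subsection{Organization}

Section \ref{sec:setup} defines the estimator and derives the score identity. Section \ref{sec:main} states the results and compares them with those of \cite{ZCB}. Section \ref{sec:disc} concludes. Appendix \ref{sec:proofs} contains the complete proofs.

\subsection{Notation}

We write $\E_\bX$ for integration over a fresh copy of $\bX$ with the data held fixed, and $\|f\|:=\{\E_\bX f^2(\bX)\}^{1/2}$. The argument $\bX$ is often omitted. For deterministic $s_N\geq0$, $U_N=O_p(s_N)$ means that $\limsup_N\P(|U_N|>Ms_N)\to0$ as $M\to\infty$. We write $s_N\asymp t_N$ if $s_N/t_N$ is bounded away from zero and infinity. Constants do not depend on $N$.

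\section{Problem setup}\label{sec:setup}

Let $(R_i,Y_i,\bX_i)_{i=1}^N$ be independent copies of $(R,Y,\bX)$, whose law and dimension may depend on $N$, with $\E(Y^2)<\infty$. We observe $\bZ_i:=(R_i,R_iY_i,\bX_i)$. Put $m(\bX):=\E(Y|\bX)$ and $\sigma^2(\bX):=\Var(Y|\bX)$.

\begin{assumption}[MAR labeling]\label{a:mar}
$R\ind Y\mid\bX$, and $a_N^{-1}=\E\{\pi_N^{-1}(\bX)\}$ is finite for each $N$.
\end{assumption}

Thus $0<a_N\leq1$, and $a_N\to0$ is permitted. For a working outcome model $f$ and a nonvanishing working PS $q$, define the score
\[
\varphi_{f,q}(\bZ)~:=~f(\bX)+\frac{R}{q(\bX)}\{Y-f(\bX)\}.
\]
Fix $\K\geq2$ and a partition $\mathcal I_1,\dots,\mathcal I_\K$ of $\{1,\dots,N\}$. If the partition is random, it is independent of the data and we condition on it. Let $\mhat(\cdot;\S_{-k})$ and $\pihat(\cdot;\S_{-k})$ be estimators trained on $\S_{-k}:=\{\bZ_i:i\notin\mathcal I_k\}$. At an observation with $i\in\mathcal I_k$, the symbols $\mhat$ and $\pihat$ refer to these versions. The DRSS estimator is
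\[
\thetahat~:=~N^{-1}\sum_{i=1}^N\varphi_{\mhat,\pihat}(\bZ_i).
\]

\paragraph*{Preliminaries: A representation of the score} Let $W:=R/\pi_N(\bX)$ and $\varepsilon:=Y-m(\bX)$. For functions $f$ and $g$ of $\bX$, set
\[
L(f,g)~:=~(1-W)f+W\varepsilon g,
\]
which is linear in the pair $(f,g)$. Every working pair can be written as $(m+b,\,\pi_N/\rho)$ for some functions $b$ and $\rho$. Its score is $m+b+W\rho(\varepsilon-b)$. Adding and subtracting $Wb$ gives
\begin{equation}\label{eq:key}
\varphi_{m+b,\,\pi_N/\rho}~=~m+L(b,\rho)+Wb(1-\rho).
\end{equation}
The expectation of \eqref{eq:key} is the familiar product formula for the bias. We use the identity itself, observation by observation.

\section{Semi-supervised inference under a MAR-SS setting}\label{sec:main}

\subsection{Expansion of the DRSS estimator}

Let $\mu(\cdot)$ and $e_N(\cdot)$ be nonrandom, possibly misspecified, limits of $\mhat$ and $\pihat$. Define $\psi_{\mu,e}:=\varphi_{\mu,e_N}-\theta_0$ and $V_N:=\Var\{\psi_{\mu,e}(\bZ)\}$.

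\begin{assumption}[Moments]\label{a:mom}
There are constants $0<\sigma_1\leq\sigma_2<\infty$ such that $\Var(Y)\leq\sigma_2^2$ and, almost surely, $\sigma^2(\bX)\geq\sigma_1^2$ and $\E[\{Y-\mu(\bX)\}^2|\bX]\leq\sigma_2^2$.
\end{assumption}

\begin{assumption}[Nuisance rates]\label{a:rates}
There are sequences $c_{\mu,N},c_{e,N},r_{\mu,N},r_{e,N}\to0$ such that, on each fold,
\begin{align*}
\|(a_N/\pi_N)^{1/2}(\mhat-\mu)\|&=O_p(c_{\mu,N}), & \|\mhat-\mu\|&=O_p(r_{\mu,N}),\\
\|(a_N/\pi_N)^{1/2}(1-e_N/\pihat)\|&=O_p(c_{e,N}), & \|1-e_N/\pihat\|&=O_p(r_{e,N}).
\end{align*}
\end{assumption}

\begin{assumption}[Tail condition]\label{a:tail}
For every $\eta>0$,
\[
a_N\,\E\big[\psi_{\mu,e}^2(\bZ)\one\{|\psi_{\mu,e}(\bZ)|>\eta\sqrt{N/a_N}\}\big]~\to~0.
\]
\end{assumption}

The following statement contains \cite[Theorem 3.2]{ZCB}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:mar}, \ref{a:mom} and \ref{a:rates} hold, that $Na_N\to\infty$, and that for a constant $C\geq1$, almost surely,
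\begin{equation}\label{eq:dr}
(\mu-m)(e_N-\pi_N)~=~0\qquad\mbox{and}\qquad 0~<~\pi_N/e_N~\leq~C.
\end{equation}
Then
\begin{equation}\label{eq:exp}
\thetahat-\theta_0~=~N^{-1}\sum_{i=1}^N\psi_{\mu,e}(\bZ_i)+\Deltahat+O_p\left(\frac{c_{\mu,N}+c_{e,N}}{\sqrt{Na_N}}+r_{\mu,N}r_{e,N}\right),
\end{equation}
where, with all functions in the $i$-th summand evaluated at $\bX_i$,
\begin{equation}\label{eq:Delta}
\Deltahat~:=~N^{-1}\sum_{i=1}^N\left\{\left(\frac{R_i}{e_N}-\frac{R_i}{\pihat}\right)(\mu-m)+\left(\frac{R_i}{\pi_N}-\frac{R_i}{e_N}\right)(\mhat-\mu)\right\}.
\end{equation}

(a) If $\mu=m$ and $e_N=\pi_N$, then $\Deltahat=0$ and $V_N\asymp a_N^{-1}$. If also $r_{\mu,N}r_{e,N}=o(1/\sqrt{Na_N})$ and Assumption \ref{a:tail} holds, then
\[
(Na_N)^{1/2}(\thetahat-\theta_0)=O_p(1)\quad\mbox{and}\quad(N/V_N)^{1/2}(\thetahat-\theta_0)\xrightarrow{d}\mathcal N(0,1).
\]

(b) In general,
\[
\thetahat-\theta_0=O_p\left(\frac{1+c_{\mu,N}+c_{e,N}}{\sqrt{Na_N}}+r_{\mu,N}r_{e,N}+r_{e,N}\one\{\mu\neq m\}+r_{\mu,N}\one\{e_N\neq\pi_N\}\right),
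\]
where the indicators refer to inequality as functions.
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
In \cite{ZCB}, either $e_N=\pi_N$, or $\mu=m$ and $\pi_N/e_N$ lies between two positive constants. Both alternatives imply \eqref{eq:dr}. Under the first, only the first product in \eqref{eq:Delta} survives, and under the second, only the second. These are the two formulas for $\Deltahat$ in that paper. Its tail condition is stated with the factor $a_N^{-1}$, and implies Assumption \ref{a:tail} because $a_N\leq1$. The normalization by $a_N$ also appears in \cite{Testa}.

We do not need the positive constant bounding $\pi_N/e_N$ from below, or any condition on the moments or covariance of $\bX$. The bounds on $\|\mu-m\|$ and $\|1-\pi_N/e_N\|$ assumed in \cite{ZCB} hold automatically. Condition \eqref{eq:dr} also lets each model be correct on only part of the covariate space. That paper observes that this suffices to identify $\theta_0$, but its theorem does not cover it.
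\end{remark}

\begin{remark}[Comparison with the original proof]
The five remainder terms of \cite{ZCB} are all accounted for in the single equation \eqref{eq:dec} below. The first two add up to one value of $L$. The other three are the increment of the product $Wb(1-\rho)$ in \eqref{eq:key}. One inequality, applied twice, replaces the five separate estimates, and the formula behind it also gives $V_N$ in every case. The expansion for a known PS is no longer a preliminary step: it is \eqref{eq:exp} with $\pihat=e_N=\pi_N$ and $c_{e,N}=r_{e,N}=0$.
\end{remark}

\subsection{Asymptotic variance estimation}

Consider the plug-in estimator $\widehat V_N:=N^{-1}\sum_{i=1}^N\{\varphi_{\mhat,\pihat}(\bZ_i)-\thetahat\}^2$.

\begin{theorem}\label{thm:var}
Under all the conditions of Theorem \ref{thm:main}(a), including the product rate and Assumption \ref{a:tail}, $\widehat V_N/V_N\to1$ in probability. Hence the interval $\thetahat\pm z_{1-\alpha/2}(\widehat V_N/N)^{1/2}$ covers $\theta_0$ with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.
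\end{theorem}

\begin{remark}[Conditions in Theorem \ref{thm:var}]
For this interval, \cite[Section 3.3]{ZCB} further assumes a Lyapunov condition on the IF and
\begin{equation}\label{eq:extra}
\E_\bX\left\{(a_N/\pi_N)(1-\pi_N/\pihat)^2(\mhat-m)^2\right\}~=~o_p(1).
\end{equation}
The variance theorem of \cite{CNS} uses a fourth moment and bounded estimated weights. We avoid such conditions because the product of the errors is controlled through the sum of its absolute values, and the $\ell_2$ norm of a vector is at most its $\ell_1$ norm.
\end{remark}

\begin{example}[A fitted score with infinite variance]\label{ex}
Let $\bX$ be uniform on $(0,1)$, and let $Y$ be a symmetric random sign independent of $(R,\bX)$. With $h(x):=(Nx)^{-1/4}$, take
\[
\mu=m=0,\qquad e_N(x)=\pi_N(x)=(x/N)^{1/4},\qquad\mhat=h,\qquad\pihat=\pi_N/(1+h).
\]
Then $a_N=\frac34N^{-1/4}$, $\|h\|^2=2N^{-1/2}$ and $\|(a_N/\pi_N)^{1/2}h\|^2=3N^{-1/2}$. All four rates can be taken as $N^{-1/4}$, so the product rate holds. Since $\E(\psi_{\mu,e}^4)=4N^{3/4}=o(N)$, the tail condition holds with either normalization. Theorems \ref{thm:main}(a) and \ref{thm:var} therefore apply.

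However, $1/\pi_N$ is unbounded, and $\E_\bX(h^4/\pi_N)=N^{-3/4}\int_0^1x^{-5/4}dx=\infty$. Thus \eqref{eq:extra} fails, and $\varphi_{\mhat,\pihat}-\varphi_{m,\pi_N}=L(h,h)-Wh^2$ has infinite variance for every $N$.
\end{example}

\section{Discussion}\label{sec:disc}

The proof shows where decaying overlap matters. Given $\bX$, the weight $W$ has mean $1$ and second moment $1/\pi_N$. The linear part of the score is measured through the second moment, which produces the effective sample size and the weighted rates $c_{\mu,N}$ and $c_{e,N}$. The product is measured through the mean, so it requires only the unweighted rates $r_{\mu,N}$ and $r_{e,N}$. As in the original theorem, these four rates are hypotheses. Their verification for particular PS models is a separate question, studied in \cite[Section 4]{ZCB}.

\appendix

\section{Proofs of main results}\label{sec:proofs}

\subsection{Auxiliary lemma}

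\begin{lemma}\label{lem}
Under Assumption \ref{a:mar}, for any functions $f$ and $g$ of $\bX$,
\begin{equation}\label{eq:mom}
\E\{L(f,g)|\bX\}~=~0,\qquad\E\{L(f,g)^2|\bX\}~=~\frac{(1-\pi_N)f^2+\sigma^2g^2}{\pi_N}.
\end{equation}
If the functions $f,g,h$ are determined by $\S_{-k}$ and $t>1$, then with probability at least $1-1/t$,
\begin{equation}\label{eq:bound}
\bigg|N^{-1}\sum_{i\in\mathcal I_k}\{L(f,g)+Wh\}(\bZ_i)\bigg|~\leq~t\left[\left\{\frac1N\,\E_\bX\!\left(\frac{f^2+\sigma^2g^2}{\pi_N}\right)\right\}^{1/2}+\E_\bX|h|\right].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
Given $\bX$, the variables $W$ and $\varepsilon$ are independent, with means $1$ and $0$ and second moments $1/\pi_N$ and $\sigma^2$. This gives \eqref{eq:mom}. Now condition on $\S_{-k}$, and assume that the square bracket is finite, as otherwise there is nothing to prove. The at most $N$ terms $L(f,g)(\bZ_i)$ are independent and centered, so their variances add. Each term $(Wh)(\bZ_i)$ has absolute mean $\E_\bX|h|$. The conditional mean of the left side of \eqref{eq:bound} is therefore at most the square bracket, and Markov's inequality applies.
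\end{proof}

We also use the Lindeberg--Feller theorem \cite[Proposition 2.27]{vdV} in the following form. For each $N$, let $\xi_1,\dots,\xi_N$ be independent copies of a variable $\xi$, depending on $N$, with mean zero and variance one. If
\begin{equation}\label{eq:lind}
\E\big[\xi^2\one\{|\xi|>\eta\sqrt N\}\big]~\to~0\quad\mbox{for every }\eta>0,
\end{equation}
then $N^{-1/2}\sum_{i=1}^N\xi_i\xrightarrow{d}\mathcal N(0,1)$.

\subsection{Proofs of the Main Statements}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We evaluate \eqref{eq:key} at the limits and at the estimates, and then apply Lemma \ref{lem}. Put
\[
b:=\mu-m,\qquad\rho:=\frac{\pi_N}{e_N},\qquad u:=\mhat-\mu,\qquad w:=\rho-\frac{\pi_N}{\pihat}=\rho\left(1-\frac{e_N}{\pihat}\right).
\]
By hypothesis, $b(1-\rho)=0$, $0<\rho\leq C$ and $\sigma^2+b^2=\E\{(Y-\mu)^2|\bX\}\leq\sigma_2^2$. Using \eqref{eq:key} at $(b,\rho)$ and at $(b+u,\rho-w)$, together with the linearity of $L$, we obtain
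\begin{align}
\psi_{\mu,e}&~=~m-\theta_0+L(b,\rho),\label{eq:psi}\\
\varphi_{\mhat,\pihat}-\theta_0&~=~\psi_{\mu,e}+W\{bw+(1-\rho)u\}+\{L(u,-w)+Wuw\}.\label{eq:dec}
\end{align}

\emph{The expansion.} The middle term of \eqref{eq:dec} averages to $\Deltahat$. For the last term, apply \eqref{eq:bound} with $(f,g,h)=(u,-w,uw)$. By the Cauchy--Schwarz inequality and Assumption \ref{a:rates}, the square bracket is at most
\[
\frac{\|u/\sqrt{\pi_N}\|+\sigma_2\|w/\sqrt{\pi_N}\|}{\sqrt N}+\|u\|\,\|w\|~=~O_p\left(\frac{c_{\mu,N}+c_{e,N}}{\sqrt{Na_N}}+r_{\mu,N}r_{e,N}\right).
\]
Summing over the $\K$ folds proves \eqref{eq:exp}.

\emph{The rate.} By \eqref{eq:psi} and \eqref{eq:mom}, $\E(\psi_{\mu,e})=0$ and
\begin{equation}\label{eq:V}
V_N~=~\Var\{m(\bX)\}+\E\left\{\frac{(1-\pi_N)b^2+\sigma^2\rho^2}{\pi_N}\right\}~\leq~\frac{(1+C^2)\sigma_2^2}{a_N}.
\end{equation}
So the average of $\psi_{\mu,e}$ is $O_p(1/\sqrt{Na_N})$. Applying \eqref{eq:bound} with $f=g=0$ and $h=bw+(1-\rho)u$ gives $\Deltahat=O_p(\|b\|r_{e,N}+\|1-\rho\|r_{\mu,N})$. Since $\|b\|\leq\sigma_2\one\{\mu\neq m\}$ and $\|1-\rho\|\leq C\one\{e_N\neq\pi_N\}$, part (b) follows from \eqref{eq:exp}.

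\emph{The limit law.} In part (a), $b=0$ and $\rho=1$. Then $\Deltahat=0$, and \eqref{eq:V} also gives $V_N\geq\sigma_1^2/a_N$, so $V_N\asymp a_N^{-1}$. With this lower bound, Assumption \ref{a:tail} at $\eta\sigma_1$ yields \eqref{eq:lind} for $\xi:=\psi_{\mu,e}/\sqrt{V_N}$. Under the product rate, \eqref{eq:exp} reads
\[
(N/V_N)^{1/2}(\thetahat-\theta_0)~=~N^{-1/2}\sum_{i=1}^N\xi_i+o_p(1)~\xrightarrow{d}~\mathcal N(0,1).
\]
In particular, $(Na_N)^{1/2}(\thetahat-\theta_0)=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
We measure \eqref{eq:dec} in the empirical norm $|F|_N:=\{N^{-1}\sum_{i=1}^NF^2(\bZ_i)\}^{1/2}$. Since $b=0$ and $\rho=1$, the triangle inequality gives
\[
\Big|\widehat V_N^{1/2}-|\psi_{\mu,e}|_N\Big|~\leq~|L(u,-w)|_N+|Wuw|_N+|\thetahat-\theta_0|.
\]
The first term on the right is $O_p\{(c_{\mu,N}+c_{e,N})/\sqrt{a_N}\}$, by \eqref{eq:mom} and Markov's inequality given $\S_{-k}$ on each fold. For the second, \eqref{eq:bound} with $f=g=0$ and $h=|uw|$ gives
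\[
|Wuw|_N~\leq~N^{-1/2}\sum_{i=1}^N(W|uw|)(\bZ_i)~=~O_p(\sqrt N\,r_{\mu,N}r_{e,N}).
\]
The third is $O_p(1/\sqrt{Na_N})$. All three are $o_p(a_N^{-1/2})$, so $(\widehat V_N/V_N)^{1/2}=|\xi|_N+o_p(1)$ with $\xi=\psi_{\mu,e}/\sqrt{V_N}$.

It remains to show that $|\xi|_N^2\to1$ in probability, for which we use the classical truncation argument. The variable $\xi^2\one\{|\xi|\leq\eta\sqrt N\}$ has variance at most $\eta^2N$, so its sample average has standard deviation at most $\eta$. Hence
\[
\E\big||\xi|_N^2-1\big|~\leq~\eta+2\,\E\big[\xi^2\one\{|\xi|>\eta\sqrt N\}\big].
\]
Let $N\to\infty$, using \eqref{eq:lind}, and then let $\eta\to0$. The coverage statement follows from Theorem \ref{thm:main}(a) and Slutsky's lemma.
\end{proof}

\end{document}
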